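# On the Subsidy of Submodular Orientations and the Matching Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fair division on a multigraph whose $n$ vertices are agents and whose edges are goods. Each good must go to one of its endpoints, and valuations are monotone and normalized so that every agent's largest marginal value is 1. We ask how much subsidy a *given* graph can require for envy-freeness. For submodular valuations, we prove that the answer is exactly the matching number of the graph. Our algorithm pays at most 1 to each agent and runs in polynomial time with value queries. In particular, a total of $\lfloor n/2\rfloor$ suffices. Such a bound was known for additive valuations, while the best bound for submodular valuations was $n-1$.

We also show two limits of this result. A single XOS agent among submodular ones can force a subsidy of $(1/4-o(1))n$ on a star with parallel edges, whose matching number is 1, and $(9/16-o(1))n$ on general multigraphs. If a good may be relevant to six agents, then binary additive valuations can force $n-1$.

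## 1 Introduction

An allocation of indivisible goods is envy-free (EF) if every agent likes her own share at least as much as any other. Such an allocation need not exist, but an outside party can remove envy by paying subsidies [12]. Suppose that no good has marginal value above 1. For $n$ additive agents, Brustle et al. [4] showed that a total subsidy of $n-1$ is enough, and a single good wanted by everyone shows that this much can be needed.

Li, Sun, Suzuki and Xing [15] brought subsidies to the graph model of Christodoulou et al. [5]. Agents are vertices and goods are edges. An agent values only her incident edges, and an *orientation* gives each edge to one of its endpoints. For multigraphs in which every agent's largest marginal value is 1, Li et al. found that the worst-case subsidy is $n/2$ for additive valuations, but between $n-2$ and $n-1$ for monotone valuations.

These bounds are worst cases over all graphs. A planner, however, may know who can use which good before learning any values. This suggests the following question.

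> *Given the graph, how large a budget guarantees an envy-free orientation?*

For submodular valuations we answer this question exactly, for every multigraph.

### 1.1 Main results

Let $\nu(G)$ be the size of a maximum matching in $G$. Table 1 lists our results, all under the normalization above.

| Setting | Upper Bound | Lower Bound |
|---|---|---|
| Any fixed multigraph $G$ & Submodular | $\nu(G)$ (Theorem 2) | $\nu(G)$ (Example 1) |
| Stars & XOS | $n-1$ [15] | $(1/4-o(1))n$ (Theorem 8) |
| Multigraphs & XOS | $n-1$ [15] | $(9/16-o(1))n$ (Theorem 8) |
| Hypergraphs of rank 6 & Binary additive | | $n-1$ (Theorem 10) |

*Table 1: Worst-case total subsidy. Stars may have parallel edges.*

Our main result is that a budget of $\nu(G)$ is necessary and sufficient for submodular valuations. It lowers the best known bound for this class from $n-1$ to the optimal $\lfloor n/2\rfloor$. On a star the budget is 1, however many leaves and parallel edges there are. The result contains the additive $n/2$ theorem of [15], and its proof is considerably shorter.

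The argument in [15] lets each agent reserve a good of value 1, and adds the value she is thus guaranteed to what she receives from other neighbors. For a submodular agent these values need not add up. We instead put all the money in at the start, at most one dollar per edge of a matching, and then only move or remove it. When an agent's payment makes a neighbor envious, either she gives up all the goods they share, or the two play cut-and-choose with goods and money together. Submodularity ensures that this does not increase the total payment. Processing agents in decreasing order of payment gives a polynomial running time.

The result does not extend to XOS valuations. There the subsidy cannot be bounded by any function of $\nu(G)$, nor by $n/2$. Nor does it extend to hypergraphs of bounded rank: at rank 6, the subsidy can already be as large as when one good is wanted by all agents.

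### 1.2 Related works

The closest work is [15]. Our initial state adapts its *reserve graph*, with agents reserving bundles instead of single goods. The additive algorithm of [15] spends at most one dollar per 2-cycle of the reserve graph. For additive valuations the bound $\nu(G)$ can therefore be read off from that analysis, although it is not stated there.

**Graph Orientation.** Zeng and Mehta [18] asked a similar question for envy-freeness up to any good (EFX), namely which graphs admit an EFX orientation for all valuations. Existence and complexity of fair orientations without money are also studied in [6, 13]. Cutting the edges between two agents into two bundles is a standard tool for EFX on multigraphs [1, 3, 17]. It is used in the monotone algorithm of [15], and we use it too.

**Fair Division with Subsidy.** Without a graph constraint, one dollar per agent suffices for additive goods [4], additive goods and chores [16], matroid rank valuations [11] and dichotomous valuations [2]. For monotone valuations, the bounds of [4, 14, 7, 9] were recently improved to $O(\log n)$ per agent by Dupré la Tour, Mackenzie and Suzuki [8]. Each of these classes contains the single-good instance, so none of these results gives a total below $n-1$.

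## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$ and $x^+=\max\{x,0\}$. There is a set $N$ of $n$ agents and a set $E$ of $m$ goods. Agent $i$ has a monotone valuation $v_i:2^E\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, accessed by value queries. It is *submodular* if
$$v_i(S)+v_i(T)\ge v_i(S\cup T)+v_i(S\cap T)\quad\text{for all }S,T\subseteq E.$$
It is *XOS* if it is the pointwise maximum of finitely many nonnegative additive functions. Every monotone submodular valuation is XOS.

As in [15], we assume throughout that
$$\max_{S\subseteq E,\ e\in E}\ \big(v_i(S\cup\{e\})-v_i(S)\big)=1\qquad\text{for every } i\in N.$$
For a submodular agent, this says that her best single good is worth 1.

An allocation $\mathbf A=(A_1,\dots,A_n)$ is a partition of $E$. Together with payments $\mathbf p\in\mathbb R_{\ge0}^n$, it is *envy-free* if
$$v_j(A_j)+p_j\ge v_j(A_i)+p_i\quad\text{for all }i,j\in N.$$
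Its *total subsidy* is $\sum_i p_i$.

**Graph Orientation.** The goods are the edges of a multigraph $G=(N,E)$ without loops or isolated vertices. Let $\Gamma(i)$ be the set of neighbors of $i$, and $E_i$ the set of her incident edges. We require $v_i(S)=v_i(S\cap E_i)$; an incident edge may have value zero. For adjacent $i$ and $j$, the set $E_{i,j}$ of edges between them is called a *class*.

An *orientation* is an allocation with $A_i\subseteq E_i$ for all $i$. We write $A_i^j=A_i\cap E_{i,j}$. In an orientation, for $i\neq j$, we have $v_j(A_i)=v_j(A_i^j)$ if $i$ and $j$ are adjacent, and $v_j(A_i)=0$ otherwise.

The normalization must be an equality for each agent, both here and in the $n/2$ bound of [15]. If one edge were worth 1 to both endpoints and all other values were zero, then everyone except its owner would have to be paid 1.

### 2.1 Algorithmic Components

**Halving ($\mathsf{Halve}(i,S)$).** List the goods of $S$ as $e_1,\dots,e_s$. For $0\le t\le s$, let $P_t=\{e_1,\dots,e_t\}$ and $\Delta_t=v_i(P_t)-v_i(S\setminus P_t)$. Then $\Delta_0\le0\le\Delta_s$ and $0\le\Delta_{t+1}-\Delta_t\le2$, so $|\Delta_t|\le1$ for some $t$. The procedure returns $P_t$ and $S\setminus P_t$, which we call the *halves* of $S$. One of them may be empty. It uses $O(s)$ value queries.

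## 3 Subsidy Bounds for Submodular Valuations and Multigraphs

In this section we determine the worst-case subsidy of every multigraph. The lower bound extends the disjoint-edges example of [15].

**Example 1.** Fix $G$ and a maximum matching. Each matched agent values her matching edge at 1. Each unmatched agent values one arbitrary incident edge at 1. All other values are zero, and valuations are additive. For each matching edge, the endpoint who does not receive it has value 0 and must be paid at least 1. So the total subsidy is at least $\nu(G)$.

**Theorem 2.** *Let $G$ be a multigraph with monotone submodular valuations, each with largest marginal value 1. There is an EF orientation with payments in which every agent is paid at most 1 and the total subsidy is at most $\nu(G)\le\lfloor n/2\rfloor$. It can be computed in polynomial time with $O(m+n^3)$ value queries.*

The algorithm maintains a *state*, consisting of an orientation $\mathbf A$, payments $\mathbf p$, and a set $K_i\subseteq\Gamma(i)$ for each agent $i$. We credit agent $i$ only with the goods she holds in classes shared with agents in $K_i$. Her *credited bundle* and *credited utility* are
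$$D_i=\bigcup_{j\in K_i}A_i^j,\qquad u_i=v_i(D_i)+p_i .$$
A state is *valid* if the following conditions hold.

- **(V1)** $0\le p_i\le1\le u_i$ for every agent $i$.
- **(V2)** $v_j(A_i^j)\le u_j$ for every $i$ and every $j\in\Gamma(i)$.
- **(V3)** $v_j(A_i^j)+p_i\le u_j$ for every $i$ and every $j\in K_i$.

By (V2), envy in a valid state can only be caused by payments. By (V3), the payment of $i$ causes no envy among the agents in $K_i$. Call agent $i$ *open* if $K_i\ne\Gamma(i)$.

**Observation 3.** *In a valid state with no open agent, $\{\mathbf A,\mathbf p\}$ is envy-free.*

*Proof.* Every agent $j$ has $D_j=A_j$, so $u_j=v_j(A_j)+p_j$. By (V3), she envies no neighbor. For any other agent $i\neq j$, (V1) gives $v_j(A_i)+p_i=p_i\le1\le u_j$. ∎

The algorithm has two phases. Phase 1 builds a valid state with total subsidy at most $\nu(G)$. Phase 2 eliminates open agents without raising the total.

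---

**Algorithm 1: Multigraph Orientation for Submodular Valuations**

*Phase 1*

1. Split each class $E_{i,j}$ by $\mathsf{Halve}(i,E_{i,j})$, where $i$ is either endpoint.
2. Each agent $i$ *reserves* a half $H_i$ that she values most among the halves of her classes. Set $K_i\gets\{j\}$, where $H_i$ is a half of $E_{i,j}$, and set $p_i\gets0$. A class is *contested* if its two endpoints reserve the same half of it.
3. In each uncontested class, give one half to each endpoint, so that a reserved half goes to the agent who reserved it.
4. In each contested class, let $H$ be the reserved half and $H'$ the other half. For each endpoint $\ell$, put $g_\ell=v_\ell(H)-v_\ell(H')$. Name the endpoints $i,j$ so that $g_i\le g_j$. Give $H$ to $j$ and $H'$ to $i$, and set $p_i\gets g_i$.

*Phase 2*

5. While some agent is open, perform a *round*: select an open agent $i$ with the largest payment, and run $\mathsf{Settle}(i,j)$ for each $j\in\Gamma(i)\setminus K_i$ in turn.
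6. Return $\{\mathbf A,\mathbf p\}$.

---

**Lemma 4.** *After Phase 1, the state is valid and $\sum_i p_i\le\nu(G)$.*

*Proof.* In a contested class, $g_i$ and $g_j$ are nonnegative, because both agents reserve $H$. One of them is at most 1, by the guarantee of $\mathsf{Halve}$. Hence $0\le g_i\le1$. Each agent reserves only one half, so no two contested classes share an endpoint. There are thus at most $\nu(G)$ contested classes, which bounds the total.

Every agent $i$ has $u_i=v_i(H_i)$: either she holds $H_i$, or she holds the other half of that class and is paid the difference. Some half contains a good that she values at 1, so $u_i\ge1$. This proves (V1).

Condition (V2) holds because $A_i^j$ is one of the halves that $j$ could have reserved. If $p_i=0$, then (V3) follows from (V2). Otherwise $i$ was paid in Step 4 and $K_i=\{j\}$, and
$$v_j(H')+g_i\le v_j(H')+g_j=v_j(H)=u_j.\qquad∎$$

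We now describe the subroutine. In it, $\pi(S)$ is the payment, possibly negative, that would keep $u_i$ unchanged if $S$ were added to the credited bundle of $i$.

---

**Algorithm 2: $\mathsf{Settle}(i,j)$, for $j\in\Gamma(i)\setminus K_i$**

Using the state at the start of the call, define
$$X=A_i^j,\qquad Y=A_j^i,\qquad \pi(S)=u_i-v_i(D_i\cup S)\quad\text{for }S\subseteq E_{i,j}.$$
Apply the first rule whose condition holds, and then add $j$ to $K_i$.

- **Keep.** If $v_j(X)+\pi(X)^+\le u_j$, set $p_i\gets\pi(X)^+$.
- **Concede.** If $\pi(E_{i,j})\ge p_j$, give all of $E_{i,j}$ to $j$. Payments do not change.
- **Choose.** Otherwise, form the two packages $(X,\pi(X)^+)$ and $(Y,\pi(Y)^+)$. Agent $j$ takes a package maximizing $v_j(S)+\pi(S)^+$, and $i$ takes the other. Each agent's package replaces her share of $E_{i,j}$ and her entire payment. Set $K_j\gets\{i\}$.

---

When Choose is applied, we say that $j$ is *reset*. She keeps her goods in other classes but is no longer credited with them, so she may become open again.

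**Lemma 5.** *Suppose that $\mathsf{Settle}(i,j)$ is run on a valid state. Then:*

1. *no credited utility decreases, and $u_j$ strictly increases if $j$ is reset;*
2. *every payment that is changed is at most the old value of $p_i$, and so is the new $p_j$ if $j$ is reset;*
3. *the total subsidy does not increase;*
4. *the new state is valid.*

*Proof.* Unprimed symbols refer to the state before the call, and primed symbols to the state after it. By monotonicity, every $S\subseteq E_{i,j}$ satisfies
$$\pi(S)\le\pi(\emptyset)=p_i\qquad\text{and}\qquad v_i(S)+\pi(S)\le u_i. \tag{1}$$
Since $j\notin K_i$, the sets $D_i$, $X$ and $Y$ are pairwise disjoint. Submodularity, applied to $D_i\cup X$ and $D_i\cup Y$, gives
$$\pi(X)+\pi(Y)\le p_i+\pi(E_{i,j}). \tag{2}$$
Statement 2 follows from (1). Also, if $i$ ends the call with the package $(S,\pi(S)^+)$, then
$$u_i'=v_i(D_i\cup S)+\pi(S)^+\ge u_i. \tag{3}$$
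For each rule, we check statements 1 and 3, and conditions (V2) and (V3) between $i$ and $j$.

*Case 1: Keep.* We have $p_i'\le p_i$ by (1) and $u_i'\ge u_i$ by (3). The orientation and the data of all other agents are unchanged. The only new requirement is (V3) for $j\in K_i'$, and this is the condition of the rule.

*Case 2: Concede.* Payments and $D_i$ are unchanged, and $D_j$ can only grow. Agent $i$ now holds nothing in $E_{i,j}$, and $p_i\le1\le u_j'$. In the other direction, the condition of the rule and (1) give
$$v_i(E_{i,j})+p_j\le v_i(E_{i,j})+\pi(E_{i,j})\le u_i=u_i'.$$
So the inequalities in (V2) and (V3) hold in both directions.

*Case 3: Choose.* Since Keep does not apply, $v_j(X)+\pi(X)^+>u_j$. By (V2), $v_j(X)\le u_j$, and hence $\pi(X)>0$. After the reset, $u_j'$ is exactly the value to $j$ of the package she takes. Therefore
$$u_j'\ge v_j(X)+\pi(X)>u_j .$$
Together with (3), this proves statement 1.

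For statement 3, note that $p_i'+p_j'=\pi(X)+\pi(Y)^+$. If $\pi(Y)\le0$, this is at most $p_i$ by (1). Otherwise, by (2) and because Concede does not apply,
$$p_i'+p_j'=\pi(X)+\pi(Y)\le p_i+\pi(E_{i,j})<p_i+p_j .$$

Agent $j$ takes her preferred package, so she values the package of $i$ at most $u_j'$. Conversely, let $(S,\pi(S)^+)$ be the package of $j$. If $\pi(S)\ge0$, then $i$ values it at most $u_i$ by (1). If $\pi(S)<0$, then $S=Y$, and $i$ values it at $v_i(Y)$, which is at most $u_i$ by (V2). As $u_i\le u_i'$, the inequalities in (V2) and (V3) hold in both directions.

It remains to finish statement 4. Condition (V1) follows from statements 1 and 2, since all new payments are nonnegative. Classes other than $E_{i,j}$ are untouched and no credited utility decreases, so (V2) still holds for them. The same is true of (V3) for every agent whose payment has not increased. The only payment that can increase is that of $j$ in a reset. In that case $K_j'=\{i\}$, so (V3) constrains $p_j'$ only with respect to $i$, and we have checked this. ∎

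Inequality (2) is the only use of submodularity in Phase 2. Since resets can reopen agents, termination needs an argument. As in Dijkstra's algorithm, it comes from the order of selection. The proof is in Appendix A.

**Lemma 6.** *Phase 2 ends after at most $3n^2$ rounds.*

*Proof of Theorem 2.* By Lemmas 4 and 5, every state from the end of Phase 1 onward is valid and has total subsidy at most $\nu(G)$. By Lemma 6, the algorithm reaches a state with no open agent. This state is envy-free by Observation 3, and each payment is at most 1 by (V1).

Phase 1 uses $O(m)$ queries. Phase 2 makes at most $3n^3$ calls to $\mathsf{Settle}$, each of which uses $O(1)$ queries and polynomial time. ∎

## 4 Lower Bounds for XOS Valuations

We next show that Theorem 2 fails when just one agent is XOS. She will be the center of a star, meaning that every edge is incident to her. Only her best class will contribute to her value, so goods from further classes cannot replace her payment.

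Fix $0<\eta<d<1$ and an integer $k\ge1/\eta$. For $t\in\{d,1\}$, a *$t$-leaf* is an agent joined to the center $c$ by $2k+1$ parallel edges, with no other edges. She values any $s$ of these edges at $\min\{s,k+t\}$, which is a submodular valuation. Define
$$\lambda_t=\frac{k+t-\eta}{k+1},\qquad \phi_t(s)=\max\big\{\min\{s,k\},\ \lambda_t s\big\}.$$
Since $1-\eta<k/(k+1)<\lambda_t<1$, we have
$$\phi_t(k)=k,\qquad \phi_t(k+1)=k+t-\eta>k,\qquad \phi_t(k+2)\ge k+1+t-2\eta. \tag{4}$$

The *gadget* consists of $c$, one 1-leaf $z$, and $q$ leaves of type $d$. Writing $t_\ell$ for the type of leaf $\ell$, the center's valuation is
$$v_c(S)=\max_{\ell}\ \phi_{t_\ell}\big(|S\cap E_{c,\ell}|\big),$$
where $\ell$ ranges over these $q+1$ leaves. This is a maximum of additive functions with weights in $[0,1]$, and every single edge of the gadget has value 1. So $v_c$ is XOS and normalized.

**Lemma 7.** *Consider an instance containing the gadget, in which the gadget's agents have the valuations above. Every EF orientation with payments satisfies at least one of the following:*

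- *(a) some agent is paid at least $1+d-2\eta$;*
- *(b) every $d$-leaf is paid at least $1-d-\eta$.*

*Proof.* *Case 1: $v_c(A_c)>k$.* Let $\ell$ attain the maximum defining $v_c(A_c)$, and let $t=t_\ell$. Then $|A_c^\ell|\ge k+1$.

Suppose that $|A_c^\ell|=k+1$, so that $\ell$ holds $k$ edges. Envy-freeness for $\ell$ gives $p_\ell-p_c\ge t$. By (4), envy-freeness for $c$ gives $p_\ell-p_c\le t-\eta$. This is a contradiction.

Hence $|A_c^\ell|\ge k+2$. Agent $\ell$ then values her own bundle at most $k-1$ and that of $c$ at $k+t$. Thus $p_\ell\ge1+t\ge1+d$, and (a) holds.

*Case 2: $v_c(A_c)\le k$.* By (4), the center holds at most $k$ edges of each class of the gadget, so each leaf holds at least $k+1$. Since $c$ does not envy $z$, we get $p_c\ge1-\eta$.

If some $d$-leaf holds at least $k+2$ edges, then (4) gives $p_c\ge1+d-2\eta$, and (a) holds. Otherwise each $d$-leaf $\ell$ holds exactly $k+1$ edges, and $c$ holds the other $k$. Envy-freeness for $\ell$ gives $k+d+p_\ell\ge k+p_c$, which implies (b). ∎

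**Theorem 8.** *Let $\varepsilon>0$. For each statement below, there are instances with arbitrarily large $n$ that satisfy it, in which valuations are normalized, one agent is XOS, and all other agents are submodular.*

1. *The multigraph is a star, and every EF orientation needs total subsidy at least $(1/4-\varepsilon)(n-2)$.*
2. *Every EF orientation needs total subsidy at least $(9/16-\varepsilon)(n-2)$.*
3. *The multigraph is a star, and every EF orientation that pays each agent at most 1 needs total subsidy at least $(1-\varepsilon)(n-2)$.*

*Proof.* Take $0<\eta<\min\{\varepsilon/4,1/8\}$. Given an EF orientation with payments, let $P$ be the largest payment. Every agent's value plus payment is at least $P$.

(1) Let $d=1/2$. Add $q$ agents, each joined to $c$ by one edge that is worth 1 to her and nothing to $c$. Then $n=2q+2$. In case (a) of Lemma 7, each new agent is paid at least $P-1\ge1/2-2\eta$. In case (b), each $d$-leaf is paid at least $1/2-\eta$. Either way, the total is at least
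$$q(1/2-2\eta)=(1/4-\eta)(n-2).$$

(2) Let $d=1/4$ and let $q$ be even. Add $3q/2$ disjoint pairs of agents, each pair sharing one edge worth 1 to both. Then $n=4q+2$. Each pair is paid at least $\max\{1,2P-1\}$ in total.

In case (a), the total subsidy is at least $\frac{3q}{2}(\frac32-4\eta)=q(\frac94-6\eta)$. In case (b), it is at least $q(\frac34-\eta)+\frac{3q}{2}=q(\frac94-\eta)$. Both are at least $(\frac9{16}-\frac32\eta)(n-2)$.

(3) Use the gadget alone, with $d=3\eta$ and $n=q+2$. Case (a) would give $P\ge1+\eta$, which is excluded. Case (b) gives a total of at least $(1-4\eta)(n-2)$. ∎

By [15, Section 4], every normalized monotone instance on a multigraph has an EF orientation that pays each agent at most 1 and at most $n-1$ in total. Part 3 shows that, under this limit on individual payments, the total is asymptotically optimal even for XOS valuations on a star.

## 5 Lower Bounds for Hypergraphs

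Finally, we let a good be relevant to more than two agents. An orientation must give each good to an agent for whom it is relevant. The *rank* $r$ is the largest number of such agents for any good. Disjoint groups of $r$ agents, each competing for one good, need a subsidy of $(1-1/r)n$. For additive valuations this is the worst case when $r=2$, and for $r=n$ it equals the bound of [4]. We show that it is not the worst case in general.

For $h\ge4$, let $\mathcal F$ be the family of the following $h+1$ subsets of $[h]$:
$$\{t,t+1,t+2\}\ \ \text{for }t\in[h-2],\qquad \{1,h-1\},\quad\{1,h\},\quad\{2,h\}.$$
Each element of $[h]$ lies in exactly three members of $\mathcal F$. The next lemma is proved in Appendix B.

**Lemma 9.** *Every nonempty proper subset $U$ of $[h]$ contains fewer than $|U|$ members of $\mathcal F$.*

**Theorem 10.** *For every $n=6h$ with $h\ge4$, there is a normalized instance with binary additive valuations, in which each good is relevant to at most six agents, such that every EF orientation needs total subsidy at least $n-1$.*

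*Proof.* For each $t\in[h]$, create a *group* of six agents and five *internal* goods, which all six value at 1. For each $F\in\mathcal F$, create one good, called the *link* $F$. Divide group $t$ into three pairs of *twins*, one pair for each $F\ni t$, and let this pair value the link $F$ at 1. All other values are zero, and a good is relevant exactly to the agents who value it. There are $5h+(h+1)=n+1$ goods, each relevant to four or six agents.

Take an EF orientation with payments. Values are integers, so rounding all payments down preserves envy-freeness. We may therefore assume that payments are integers. Agent $i$ has utility $|A_i|+p_i$. It suffices to show that every utility is at least 2, since then
$$\sum_i p_i\ge2n-(n+1)=n-1.$$
This is immediate if some payment is at least 2, so assume that all payments are 0 or 1. Call a group *high* if all its members have utility at least 2.

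First, a group is high as soon as one member has utility at least 2. Her twin has the same valuation and does not envy her, so both twins have utility at least 2. At least one of them does not hold their link, and so holds only internal goods. Every member of the group values that agent's bundle plus payment at 2 or more. By envy-freeness, the group is high.

Let $U\subseteq[h]$ be the set of high groups. Some agent holds at least two of the $n+1$ goods, so $U\ne\emptyset$.

In a high group, each of the six members holds a good, and there are only five internal goods. So some member holds only her link $F$, and she is paid 1. Every agent who values $F$ then has utility at least 2, which implies $F\subseteq U$. Different groups give different links, because each good has one owner. Hence $U$ contains at least $|U|$ members of $\mathcal F$, and Lemma 9 gives $U=[h]$. ∎

## 6 Conclusion

For normalized submodular valuations, the worst-case subsidy of envy-free orientations of a multigraph equals its matching number, and this bound can be met in polynomial time. Both this bound and the weaker bound $n/2$ fail for XOS valuations.

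Two questions remain. First, the worst-case subsidy per agent for XOS valuations on multigraphs lies asymptotically between $9/16$ and $1$, and we do not know whether it is below 1. Second, for additive valuations, we do not know whether a subsidy of $n-o(n)$ can be necessary at rank 3, 4 or 5.

## A Missing Proofs from Section 3

*Proof of Lemma 6.* The agent selected in a round is not reset during that round, so she is not open at its end. For any other agent $j$, the set $K_j$ and the payment $p_j$ change only if $j$ is reset. Consequently, every open agent $j$ has $|K_j|=1$ at the start of each round.

Let $w_t$ be the payment of the agent selected in round $t$, at the start of that round. As with the distance labels in Dijkstra's algorithm [10], the selected values are monotone: we claim that $w_{t+1}\le w_t$. By Lemma 5(2), the selected agent's payment does not increase during round $t$, and every agent reset in that round ends it with a payment of at most $w_t$. Any other agent who is open after round $t$ was open before it, with the same payment. That payment is at most $w_t$ by the selection rule. This proves the claim.

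At all times, each class is either split into its two original halves or held entirely by one endpoint. When $i$ is selected, $|K_i|=1$. So $D_i$ is then empty, a half of one of her classes, or one of her classes. This leaves at most $3|\Gamma(i)|+1\le3n$ possibilities.

Suppose that $i$ is selected in rounds $t<t'$, with the same credited bundle $D$ at the start of both. She must have been reset in between. By Lemma 5(1), her credited utility has strictly increased, so
$$v_i(D)+w_{t'}>v_i(D)+w_t.$$
This contradicts $w_{t'}\le w_t$. Each agent is therefore selected at most $3n$ times, and there are at most $3n^2$ rounds. ∎

## B Missing Proofs from Section 5

*Proof of Lemma 9.* The case $|U|=1$ is clear, so let $|U|\ge2$. A triple of $\mathcal F$ inside $U$ is determined by its largest element, which cannot be one of the two smallest elements of $U$. So $U$ contains at most $|U|-2$ triples. If it contains at most one of the three pairs, we are done.

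Otherwise $U$ contains at least two pairs, and hence both $1$ and $h$. Choose $x\in[h]\setminus U$, so that $2\le x\le h-1$, and let $B=\{1,2,h-1,h\}$. Every triple inside $U$ lies entirely below $x$ or entirely above it. Map each triple below $x$ to its largest element, and each triple above $x$ to its smallest element. This map is injective and takes values in $U\setminus B$. So $U$ contains at most $|U\setminus B|$ triples.

The three pairs form a path on $B$, and $U\cap B\neq\emptyset$, so $U$ contains at most $|U\cap B|-1$ of them. In total, $U$ contains at most $|U|-1$ members of $\mathcal F$. ∎
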